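# Continuous-Time Portfolio Selection under Ambiguity with Limited Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jin and Zhou showed that, when the risk premium is an unobserved process in a convex set, the best guaranteed Sharpe ratio is that of the market with the minimal premium. We determine how far this guarantee improves when the premium cannot switch arbitrarily often. The interest rate and the volatility are constant, the premium is adapted to the Brownian motion and takes values in a fixed compact set, and portfolios depend on prices only. If the minimal point $\theta^*$ of the convex hull lies outside the set, a limit of $n$ switches raises the guaranteed squared Sharpe ratio by exactly the order $n^{-2}$. We find the leading constant for two-point sets. Without a limit, every least favorable premium other than $\theta^*$ has a total variation $V$ with $\mathbb E\sqrt V=\infty$, whether or not the set is convex. The exponent is sharp: whenever $\theta^*$ is not an extreme point of the hull, we construct a least favorable premium whose number of switches after any positive time is finite, with tail $O(n^{-1/2})$.

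KEYWORDS: Portfolio selection, nonconvex ambiguity, Sharpe ratio, regime switching, hidden drift, reflected Brownian motion.

## 1 Introduction

Portfolio models take expected returns as inputs, and these are the inputs that data determine least well. The robust approach replaces them by a set of candidates and ranks portfolios by their worst performance. Schied [12] and Gundel [3] reduced robust utility maximization to the search for a least favorable prior. Jin and Zhou [6] let the risk premium be any process that is adapted to the Brownian motion and stays in a convex set, and they allowed portfolios to use prices only. For both expected utility and the Sharpe ratio, they proved that the minimal premium $\theta^*$ is least favorable. Pham, Wei and Zhou [8] obtained a similar principle under joint ambiguity about drifts and correlations.

The guarantee in [6] cannot be improved as long as $\theta^*$ is itself a candidate, and convexity ensures that it is. Many natural descriptions of ambiguity are not convex. A market may be either bullish or bearish, or exactly one of several stocks may carry a premium. The minimal point $\theta^*$ of the convex hull can then only be imitated, by switching between regimes. This raises two questions. How much more can be guaranteed if switching is limited? And how much switching does an exact imitation need?

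The closest earlier work on the second question concerns a problem of Yor on hiding a drift. Call a drift hidden if adding it to a Brownian motion gives a process that is again a Brownian motion in its own filtration. Rásonyi, Schachermayer and Warnung [11] found a hidden drift that is a diffusion. Prokaj, Rásonyi and Schachermayer [9] found one with values $\pm1$, by comparing an auxiliary uniform variable with its conditional median. Prokaj and Schachermayer [10] removed the auxiliary variable from Yor's problem. The existence of hidden drifts is thus known. However, the drift in [11] has infinite variation, and the sign changes in [9] accumulate. We know of no earlier lower bound on the variation of a hidden drift, and of no two-valued example with finitely many switches.

In this paper we answer both questions for constant market coefficients and a compact ambiguity set $\mathcal C$. Let $\mathrm{SR}_n$ be the best Sharpe ratio guaranteed against premia with at most $n$ switches on $[0,T]$. If $\theta^*\notin\mathcal C$, we prove that
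$$\log(1+\mathrm{SR}_n^2)-|\theta^*|^2T\asymp n^{-2}.$$
If $\mathcal C$ consists of two points at distances $\alpha,\beta>0$ from $\theta^*$, the left side is asymptotic to
$$\frac{\alpha^4\beta^4T^3}{12(\alpha+\beta)^2\,n^2}.$$

For the second question the critical exponent is $1/2$. A nonzero bounded hidden drift never has $\mathbb E\sqrt V<\infty$. On the other hand, there are finite-valued hidden drifts whose number of switches, away from time zero, has all moments of order below $1/2$. The lower bound also applies to convex sets. There it shows that the worst case found in [6] is unique among premia with $\mathbb E\sqrt V<\infty$.

Both lower bounds test the premium against the price path reflected in a narrow band. Reflection at a band is familiar from singular control [1]. The exact imitation comes from a ring of overflowing buckets, a reflection problem of the kind studied by Harrison and Reiman [5]. The drift records where one extra drop would be.

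Section 2 describes the market. Section 3 treats a limited number of switches, and Section 4 treats exact imitation. Section 5 concludes.

## 2 Market Setting

Let $W$ be an $m$-dimensional Brownian motion on $[0,T]$, with its augmented filtration. There are a bank account and $m$ stocks, with a constant interest rate and a constant invertible volatility matrix. As in [6, Section 4.2], we normalize the interest rate to zero and the volatility to the identity. Then
$$dS_i=S_i\,dY_i,\qquad Y(t)=W(t)+\int_0^t\theta(s)\,ds,$$
where $\theta$ is the risk premium. Observing prices is the same as observing $Y$.

**Assumption 2.1** The set $\mathcal C\subset\mathbb R^m$ is nonempty and compact. The ambiguity set $\Theta$ consists of all $\mathcal C$-valued processes that are progressively measurable for the filtration of $W$.

We use the following notation.

- $\theta^*$ is the point of least norm in the convex hull of $\mathcal C$, and $k=|\theta^*|^2T$. Thus $\theta^*\cdot(c-\theta^*)\ge0$ for all $c\in\mathcal C$.
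- $\varphi=\theta-\theta^*$ and $X(t)=Y(t)-\theta^*t=W(t)+\int_0^t\varphi\,ds$.
- $P_\theta$ is the law of $Y$. The laws $Q$ and $P^*$ make $Y$ and $X$, respectively, Brownian motions.
- $H(P)=E_Q[dQ/dP]$, so that $H(P^*)=e^k$.
- $\mathcal E$ denotes the stochastic exponential.

By Girsanov's theorem and Jensen's inequality, these laws and their mixtures are equivalent. Their mutual densities have moments of every order, bounded uniformly in $\theta$.

A portfolio is a progressively measurable functional $\pi(t,Y)$. Its gain is $G(t)=\int_0^t\pi\cdot dY$, and we write $G=G(T)$. It is *admissible* if $\mathbb E\int_0^T|\pi|^2dt<\infty$ for every $\theta\in\Theta$. Its Sharpe ratio under $P$ is $\mathrm{SR}(P,\pi)=E_PG/\mathrm{Std}_P(G)$, with the value $0$ when $G=0$.

**Lemma 2.1** *Let $G$ be the gain of an admissible portfolio $\pi$.*

*(i) $G\in L^{3/2}(P^*)$ and $E_QG=0$. Every bounded claim with $Q$-mean zero is such a gain.*

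*(ii) If $P\sim Q$ and $G\in L^2(P)$, then $1+\mathrm{SR}(P,\pi)^2\le H(P)$.*

*(iii) $\min_{\gamma\in\mathbb R}E_{P_\theta}(1-\gamma G)^2=1/(1+\mathrm{SR}(P_\theta,\pi)^2)$. The Sharpe ratio is positive if $E_{P_\theta}(1-G)^2<1$.*

*(iv) For a bounded progressive functional $h(t,Y)$, the portfolio $\pi(t)=(1-G(t))(\theta^*+h(t))$ is admissible, and*
$$\mathbb E(1-G)^2=e^{-k}\,\tilde{\mathbb E}\exp\Big(-\int_0^T\big(2h\cdot\varphi-|h|^2+2\theta^*\cdot\varphi\big)dt\Big).\tag{1}$$
*Here $\tilde{\mathbb P}$ is a probability under which $dX=(\varphi-2\theta^*-2h)\,dt+d\tilde W$ for a Brownian motion $\tilde W$.*

*Proof:* Part (i) follows from the Hölder and Burkholder–Davis–Gundy inequalities and martingale representation. Part (ii) is the Hansen–Jagannathan bound [4]: apply Cauchy–Schwarz to $E_PG=-\mathrm{Cov}_P(G,dQ/dP)$. Part (iii) is a quadratic minimization. For (iv), put $\nu=\theta^*+h$. Then $1-G=\mathcal E(-\int\nu\cdot dY)$, so
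$$(1-G)^2=\mathcal E\Big(-2\int\nu\cdot dW\Big)\exp\int_0^T(|\nu|^2-2\nu\cdot\theta)\,dt.$$
Take the first factor as the density of $\tilde{\mathbb P}$. *Q.E.D.*

The choice $h=0$ is the Jin–Zhou portfolio. By (1), it guarantees the Sharpe ratio $(e^k-1)^{1/2}$ against every $\theta\in\Theta$.

A continuous path $x$ with $x(0)=0$ has a unique, non-anticipative reflection
$$\eta=x-K^++K^-\in[-\varepsilon,\varepsilon].$$
The functions $K^\pm$ are continuous and nondecreasing, start at $0$, and increase only when $\eta=\pm\varepsilon$; see [7].

Given a Brownian motion $B$, we write $O_*(\delta)$ for a variable $Z+\int\Gamma\cdot dB$ with $|Z|,|\Gamma|\le c\delta$. The constant $c$ does not depend on $\varepsilon$, $n$ or $\theta$. For $\delta\le1$, such a variable has $L^p$ norm $O(\delta)$, and its exponential has mean at most $e^{O(\delta)}$.

**Lemma 2.2** *Let $dx=b\,dt+dB$ on $[0,\ell]$, where $b$ is bounded, $\ell\le T$ and $\varepsilon\le1$. Then*
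$$K^\pm(\ell)=\frac{\ell}{4\varepsilon}+O_*(1).\tag{2}$$
*If $\omega$ is a bounded adapted step process with $O(1/\varepsilon)$ jumps, then*
$$\int_0^\ell\omega\,\eta^2dt=\frac{\varepsilon^2}3\int_0^\ell\omega\,dt+O_*(\varepsilon^3).\tag{3}$$

*Proof:* Itô's formula gives $d(\varepsilon\pm\eta)^2=\pm2(\varepsilon\pm\eta)\,dx+dt-4\varepsilon\,dK^\pm$, which proves (2).

Let $f(y)=y^4/6-\varepsilon^2y^2/3$. Since $f'(\pm\varepsilon)=0$, we have $df(\eta)=f'(\eta)\,dx+(\eta^2-\varepsilon^2/3)\,dt$. Now $f'(\eta)=O(\varepsilon^3)$ and $f(\eta)=O(\varepsilon^4)$, so summation by parts gives $\int\omega\,df(\eta)=O(\varepsilon^3)$. This proves (3). *Q.E.D.*

## 3 Mean–Variance Model with Limited Switching

### 3.1 Model Formulation

Let $\Theta_n$ consist of those $\theta\in\Theta$ whose paths are step functions with at most $n$ jumps. The jump times may depend on the Brownian path. The best guarantee is
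$$\mathrm{SR}_n=\sup_{\pi\text{ admissible}}\ \inf_{\theta\in\Theta_n}\mathrm{SR}(P_\theta,\pi).$$

We obtain upper bounds from randomized premia. A *switching rule* is a jointly measurable, non-anticipative functional $\vartheta(t,u,X)\in\mathcal C$ of a seed $u\in[0,1)$ and the path $X$, whose paths are right-continuous step functions.

For fixed $u$, the equation $dX=(\vartheta-\theta^*)\,dt+dW$ can be solved from one jump to the next, so it defines an element of $\Theta$. By Girsanov's theorem, the resulting law has $P^*$-density
$$L^u=\mathcal E\Big(\int(\vartheta-\theta^*)\cdot dX\Big)(T).$$
An independent uniform seed gives the mixed law $\bar P$, with density $\bar L=\int_0^1L^u\,du$. One seed can encode countably many independent random variables.

Suppose that $\bar L=\mathcal E(\int\mu\cdot dX)(T)$ for a bounded functional $\mu$ orthogonal to $\theta^*$. Then a change of measure gives
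$$H(\bar P)=e^k\,\hat E\exp\int_0^T|\mu|^2dt,\tag{4}$$
where $Y$ has drift $-(\theta^*+\mu)$ under $\hat P$.

If $\theta^*\notin\mathcal C$, Carathéodory's theorem gives distinct points $c_i=\theta^*+a_i\in\mathcal C$ and weights such that
$$\sum_{i=1}^R\lambda_ia_i=0,\qquad\sum_{i=1}^R\lambda_i=1,\qquad\lambda_i>0,\qquad a_i\ne0.\tag{5}$$
Every $a_i$ is orthogonal to $\theta^*$, since the numbers $\theta^*\cdot a_i$ are nonnegative and average to zero. Put
$$L_i(t)=\exp\big(a_i\cdot X(t)-|a_i|^2t/2\big).$$

By the *two-point case* we mean
$$\mathcal C=\{\theta^*+\beta e,\ \theta^*-\alpha e\},\qquad \alpha,\beta>0,\quad|e|=1.$$
Here $a_1=\beta e$, $a_2=-\alpha e$, $\lambda_1=\alpha/(\alpha+\beta)$ and $\lambda_2=\beta/(\alpha+\beta)$.

### 3.2 The Best Guaranteed Sharpe Ratio

We begin with the investor. Suppose $\theta^*\notin\mathcal C$. Let $e_1,\dots,e_d$ be an orthonormal basis of the span of $\mathcal C-\theta^*$, and let
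$$D=\max_{c,c'\in\mathcal C}\sum_j|e_j\cdot(c-c')|.$$
Choose $z$ in this span and $v>0$ such that
$$|a|^2+z\cdot a\ge v\qquad\text{for all }a\in\mathcal C-\theta^*.$$
One may always take $z=0$ and $v=\mathrm{dist}(\theta^*,\mathcal C)^2$. In the two-point case $d=1$ and $D=\alpha+\beta$, and we take $z=(\alpha-\beta)e$ and $v=\alpha\beta$.

**Proposition 3.1** *We have $\displaystyle\log(1+\mathrm{SR}_n^2)\ge k+\frac{v^4T^3}{12\,dD^2n^2}-O(n^{-3})$.*

*Proof:* In this proof, a subscript $j$ denotes the coordinate along $e_j$. Put $\varepsilon=vT/(2Dn)$, and let $\eta_j$ be the reflection of $X_j$ in $[-\varepsilon,\varepsilon]$. We use the portfolio of Lemma 2.1(iv) with
$$h=\frac vd\Big(\sum_j\eta_je_j+\frac23\varepsilon^2z\Big).\tag{6}$$
Fix $\theta\in\Theta_n$ and work under $\tilde{\mathbb P}$.

Let $g(y)=\varepsilon^2y-y^3/3$. Since $g'(\pm\varepsilon)=0$, Itô's formula gives
$$\int_0^T\varphi_j\eta_j\,dt=\int_0^T\varphi_jg'(\eta_j)\,dX_j-\int_0^T\varphi_j\,dg(\eta_j).$$
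As $|g(\eta_j)|\le2\varepsilon^3/3$, summation by parts gives
$$\sum_j\Big|\int_0^T\varphi_j\,dg(\eta_j)\Big|\le\tfrac23\varepsilon^3Dn+O(\varepsilon^3).$$

In the integral against $dX_j$, we have $g'(\eta_j)=\varepsilon^2-\eta_j^2$ and $h=O(\varepsilon)$. Apply (3) with $\omega=\varphi_j(\varphi_j-2\theta_j^*)$, and sum over $j$. We obtain
$$\int_0^Th\cdot\varphi\,dt\ge\frac{2v\varepsilon^2}{3d}\Big[\int_0^T\big(|\varphi|^2+z\cdot\varphi-2\theta^*\cdot\varphi\big)dt-\varepsilon Dn\Big]+M+O_*(\varepsilon^3).$$
Here $M$ is an integral against $\tilde W$ with integrand $O(\varepsilon^2)$. Also, by (3),
$$\int_0^T|h|^2dt=\frac{v^2\varepsilon^2T}{3d}+O_*(\varepsilon^3).$$

For large $n$, the nonnegative term $2\theta^*\cdot\varphi$ in (1) absorbs the term $-O(\varepsilon^2)\,\theta^*\cdot\varphi$ above. Since $\varepsilon Dn=vT/2$, the integral in (1) is therefore at least
$$\frac{v^2\varepsilon^2T}{d}\Big(\frac43-\frac23-\frac13\Big)+2M+O_*(\varepsilon^3)=\frac{v^4T^3}{12\,dD^2n^2}+2M+O_*(\varepsilon^3).$$
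Finally, $\tilde{\mathbb E}\exp(-2M-O_*(\varepsilon^3))\le e^{O(\varepsilon^3)}$, uniformly in $\theta$. The claim follows from (1) and Lemma 2.1(iii). *Q.E.D.*

The next lemma turns randomized rules into upper bounds. It needs a proof because the Sharpe ratio under a mixture can be smaller than under each component.

**Lemma 3.1** *Suppose that for each large $n$ there is a switching rule whose number $N$ of jumps satisfies $(\mathrm{Leb}\otimes P^*)(N\ge n)=O(n^{-12})$. Then its mixed law satisfies*
$$1+\mathrm{SR}_n^2\le H(\bar P)+O(n^{-3}).$$

*Proof:* Freeze the rule after its $(n-1)$th jump, and mark the resulting objects with a prime. The densities change only on $\{N\ge n\}$, so Hölder's inequality gives $\|\bar L-\bar L'\|_{L^2(P^*)}=O(n^{-3})$. We have $H(\bar P)=E^*[(dQ/dP^*)^2/\bar L]$, and negative moments of the densities are uniformly bounded. Hence $H(\bar P')=H(\bar P)+O(n^{-3})$.

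Fix $\tau\in(0,T)$ and $c\in\mathcal C$. Let $\theta^j$ equal $c$ before time $\tau$. After $\tau$, let it follow the frozen rule, applied to the increments of $X$, with the seed $U_j$ equal to the fractional part of $jX_1(\tau)$. Then $\theta^j\in\Theta_n$. Let $P^\tau$ be the law obtained with an independent uniform seed in place of $U_j$.

We claim that $dP_{\theta^j}/dP^*\to dP^\tau/dP^*$ weakly in $L^3(P^*)$. These densities are bounded in $L^3$. It therefore suffices to test against products of a bounded function of the path up to $\tau$ and a bounded function of the later increments. Such a test produces an integral $\int_{\mathbb R}f_0(x)f_1(jx)\,dx$, with $f_0$ integrable and $f_1$ bounded and $1$-periodic. By Fejér's lemma it tends to $\int_{\mathbb R}f_0\cdot\int_0^1f_1$. This proves the claim.

Now let $\pi$ be admissible, with $G\neq0$. By Lemma 2.1(i), the means of $G$ converge to its mean under $P^\tau$. By truncation, $\liminf_jE_{P_{\theta^j}}G^2\ge E_{P^\tau}G^2$. If the last quantity is infinite, the Sharpe ratios tend to zero. Otherwise Lemma 2.1(ii) applies to $P^\tau$. In both cases,
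$$\inf_j\mathrm{SR}(P_{\theta^j},\pi)\le(H(P^\tau)-1)^{1/2}.$$
Independence of increments and Jensen's inequality give $H(P^\tau)\le e^{|c|^2\tau}H(\bar P')$. Let $\tau\downarrow0$. *Q.E.D.*

**Proposition 3.2** *If $\theta^*\notin\mathcal C$, then $\log(1+\mathrm{SR}_n^2)\le k+O(n^{-2})$.*

*Proof:* Use (5). Put $\tau_0=0$. Let $\tau_{j+1}$ be the first time after $\tau_j$ at which $|X(t)-X(\tau_j)|=\varepsilon$ or $t-\tau_j=\varepsilon^2$. On $[\tau_j,\tau_{j+1}]$, let $w(t)$ be the probability vector proportional to $(\lambda_iL_i(t)/L_i(\tau_j))_i$. Then $w_i/\lambda_i=1+O(\varepsilon)$.

The rule is $\vartheta=c_{I(t)}$, where $I(0)$ has law $\lambda$. At time $\tau_{j+1}$, the state $i$ is kept with probability $\min(1,\lambda_i/w_i)$. Otherwise a new state $i'$ is drawn with probability proportional to $(\lambda_{i'}-w_{i'})^+$. This transition maps the vector $w$ to $\lambda$.

By induction on $j$, Bayes' formula shows that $w(t)$ is the conditional law of $I(t)$ given the observed path. It also gives $\bar L=\mathcal E(\int\mu\cdot dX)(T)$, where $\mu=\sum_iw_ia_i=O(\varepsilon)$. Thus (4) yields $H(\bar P)\le e^{k+O(\varepsilon^2)}$.

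Under $P^*$, the variables $(\tau_{j+1}-\tau_j)/\varepsilon^2$ are independent, with a fixed law on $(0,1]$. Outside an event of probability $e^{-c/\varepsilon^2}$, there are therefore at most $C_0\varepsilon^{-2}$ transitions before $T$. Each causes a switch with conditional probability at most $C_1\varepsilon$. Take $\varepsilon=2C_0C_1/n$. By Chernoff's bound, $N\ge n$ has exponentially small probability, and Lemma 3.1 applies. *Q.E.D.*

**Proposition 3.3** *In the two-point case, for every $\gamma>1$,*
$$\log(1+\mathrm{SR}_n^2)\le k+\gamma^2\frac{v^4T^3}{12D^2n^2}+O(n^{-3}).$$

*Proof:* Put $\varepsilon=\gamma vT/(2Dn)$. Let $(\eta,K^\pm)$ be the reflection of
$$x(t)=e\cdot X(t)-(\beta-\alpha)t/2,$$
and note that $L_1/L_2=e^{Dx}$. Define
$$w(y)=\frac{\lambda_1e^{Dy}}{\lambda_1e^{Dy}+\lambda_2},\qquad r_1=D(1-w(\varepsilon)),\qquad r_2=Dw(-\varepsilon).$$
Then $r_1=\beta+O(\varepsilon)$ and $r_2=\alpha+O(\varepsilon)$.

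Given the path $X$, let $I$ be a two-state Markov chain with initial law $\lambda$. It leaves state $1$ at rate $r_1\,dK^+$ and state $2$ at rate $r_2\,dK^-$. We realize it from two independent Poisson processes encoded in the seed, run on the clocks $r_1K^+$ and $r_2K^-$. The rule is $\vartheta=c_I$. We work under $\mathrm{Leb}\otimes P^*$.

*The mixed law.* Put $L=\mathcal E(\int a_I\cdot dX)$ and
$$q_i(t)=E[\mathbf 1_{I(t)=i}L(t)\mid X]/L_i(t).$$
The ratio $L/L_I$ is constant between jumps. The forward equations of the chain are therefore
$$dq_1=-r_1q_1\,dK^++r_2\frac{L_2}{L_1}q_2\,dK^-,\qquad dq_2=-r_2q_2\,dK^-+r_1\frac{L_1}{L_2}q_1\,dK^+.$$
With $K=K^+-K^-$, their unique solution is
$$q_1=\lambda_1\exp\Big(-D\int(1-w(\eta))\,dK\Big),\qquad q_2=\lambda_2\exp\Big(D\int w(\eta)\,dK\Big).$$
To check this, note that these functions satisfy $L_1q_1/(L_2q_2)=w(\eta)/(1-w(\eta))$, and substitute.

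It follows that $L_1q_1+L_2q_2=\mathcal E(\int\mu\cdot dX)$, where
$$\mu=(Dw(\eta)-\alpha)e=(v\eta+O(\varepsilon^2))e.$$
By (3) and (4),
$$\log H(\bar P)\le k+\frac{v^2\varepsilon^2T}3+O(\varepsilon^3)=k+\gamma^2\frac{v^4T^3}{12D^2n^2}+O(n^{-3}).$$

*The number of switches.* Let $N_i$ count the jumps out of state $i$. Then $N=N_1+N_2$ and $|N_1-N_2|\le1$. Let $Z_i$ be $N_i$ minus its compensator given $X$. By (2) and the Burkholder–Davis–Gundy inequality, $\|Z_i\|_p=O(\sqrt n)$ for each $p$. Moreover,
$$\frac{N_1-Z_1}{r_1}+\frac{N_2-Z_2}{r_2}=\int\mathbf 1_{I=1}\,dK^++\int\mathbf 1_{I=2}\,dK^-=K^-(T)+\int\mathbf 1_{I=1}\,(dx-d\eta).$$
Here $\int\mathbf 1_{I=1}dx=O_*(1)$ and $|\int\mathbf 1_{I=1}d\eta|\le\varepsilon(N+1)$. Since $1/\alpha+1/\beta=D/v$, estimate (2) gives
$$\Big(\frac D{2v}-O(\varepsilon)\Big)N\le\frac T{4\varepsilon}+\Xi,\qquad\|\Xi\|_p=O(\sqrt n).$$
Thus $N\le n/\gamma+O(1+|\Xi|)$. By Markov's inequality, $N\ge n$ has probability $O(n^{-p/2})$ for every $p$, and Lemma 3.1 applies. *Q.E.D.*

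We can now state the main result of this section.

**Theorem 3.1** *Let Assumption 2.1 hold.*

*(i) If $\theta^*\in\mathcal C$, then $\log(1+\mathrm{SR}_n^2)=k$ for all $n$.*

*(ii) If $\theta^*\notin\mathcal C$, there are constants $0<c<c'<\infty$ such that, for all large $n$,*
$$cn^{-2}\le\log(1+\mathrm{SR}_n^2)-k\le c'n^{-2}.$$

*(iii) In the two-point case,*
$$\lim_{n\to\infty}n^2\big(\log(1+\mathrm{SR}_n^2)-k\big)=\frac{\alpha^4\beta^4T^3}{12(\alpha+\beta)^2},$$
*and the portfolio defined by (6) attains this limit.*

*Proof:* Part (i) follows from Lemma 2.1. Part (ii) combines Propositions 3.1 and 3.2. Part (iii) combines Propositions 3.1 and 3.3, with $\gamma\downarrow1$. *Q.E.D.*

**Remark 3.1** Take one stock whose premium is always $a$ or $-a$, with $a>0$. Convexifying the ambiguity set gives the guarantee zero. With at most $n$ changes of sign, the best guarantee is
$$\mathrm{SR}_n\sim\frac{(a^2T)^{3/2}}{4\sqrt3\,n}.$$

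## 4 Least Favorable Premia with Unlimited Switching

### 4.1 Model Formulation

We now allow all of $\Theta$, and we treat both criteria of [6]. The first is the Sharpe ratio, whose optimal value under $P^*$ is $J^*=(e^k-1)^{1/2}$.

The second is the expected utility $\mathbb E\,\Phi(x_0+G)$, over portfolios with nonnegative wealth. We assume that $\Phi$ is continuously differentiable, strictly increasing and strictly concave, with $\Phi'(0+)=\infty$ and $\Phi'(\infty)=0$. We also assume that, for some $y>0$, the claim $\xi^*=(\Phi')^{-1}(y\,dQ/dP^*)$ satisfies $E_Q\xi^*=x_0$ and $\Phi(\xi^*)\in L^1(P^*)$. The optimal value under $P^*$ is then $J^*=E^*\Phi(\xi^*)$.

In both models, the optimal portfolio $\pi^*$ for $P^*$ earns at least $J^*$ under every $\theta\in\Theta$, as shown in [6]. For the Sharpe ratio this is (1) with $h=0$. For utility, $\xi^*$ is a nondecreasing function of $\theta^*\cdot Y(T)$, which is at least $\theta^*\cdot W(T)+k$.

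Call $\theta\in\Theta$ *least favorable* if no portfolio earns more than $J^*$ under $\theta$. In that case $(\theta,\pi^*)$ is a saddle point.

**Proposition 4.1** *In either model, $\theta$ is least favorable if and only if $X$ is a Brownian motion in its own filtration.*

*Proof:* The condition says that $P_\theta=P^*$, which is clearly sufficient. Conversely, let $\theta$ be least favorable.

In the utility model, $\xi^*$ is optimal under $P_\theta$. Perturb it by bounded claims that have $Q$-mean zero and vanish outside $\{1/j\le\xi^*\le j\}$, and let $j\to\infty$. The first-order condition shows that $\Phi'(\xi^*)\,dP_\theta/dQ$ is constant. Hence $P_\theta=P^*$.

For the Sharpe ratio, Lemma 2.1(iii) gives $\mathbb E(1-G)^2\ge e^{-k}$ for all admissible gains. By (1), the gain $G^*=1-e^{-k}dQ/dP^*$ of $\pi^*$ attains this minimum. So $1-G^*$ is $P_\theta$-orthogonal to all bounded claims with $Q$-mean zero. Again $P_\theta=P^*$. *Q.E.D.*

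### 4.2 A Lower Bound on the Variation

The variation of a process always means that of its best version. It is infinite if no version has bounded variation.

**Theorem 4.1** *Let $\varphi$ be bounded and progressively measurable, and suppose that $X=W+\int\varphi\,dt$ is a Brownian motion in its own filtration. Let $e$ be a unit vector with $e\cdot\varphi\in[-\alpha,\beta]$, where $\alpha,\beta\ge0$ and $D=\alpha+\beta>0$. Let $V$ be the total variation of $e\cdot\varphi$ on an interval $\mathcal I$ of length $\ell>0$. Then*
$$\liminf_{n\to\infty}\frac{\mathbb E[V\wedge n]}{\sqrt n}\ge\frac2{\sqrt{D\ell}}\ \mathbb E\int_{\mathcal I}(e\cdot\varphi)^2dt.\tag{7}$$
*In particular, in either model, a least favorable premium whose total variation has an integrable square root equals $\theta^*$ almost everywhere.*

*Proof:* We may assume that $V<\infty$ a.s. Write $\phi$ for the right-continuous version of $e\cdot\varphi$. Let $x$ be the increment of $e\cdot X$ from the start of $\mathcal I$, and let $(\eta,K^\pm)$ be its reflection. All integrals below are over $\mathcal I$.

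Both $X$ and $W$ are martingales in their respective filtrations. Hence $\mathbb E\int f\phi\,dt=0$ for every simple $X$-predictable process $f$, and so for every integrable one. Take $f(t)=(K^\pm(t)-K^\pm(t-\delta))/\delta$, with $K^\pm=0$ before $\mathcal I$. Fubini's theorem and the limit $\delta\downarrow0$ give $\mathbb E\int\phi\,dK^\pm=0$. Therefore $A=\int\phi\,d\eta$ satisfies
$$\mathbb EA=\mathbb E\int\phi\,dx=\mathbb E\int\phi^2dt.$$

We bound $A$ in two ways. Integration by parts gives
$$A\le\varepsilon(V+D).$$
The decomposition of $\eta$, together with (2), gives
$$A\le\int\phi\,dx+\alpha K^++\beta K^-=\frac{D\ell}{4\varepsilon}+\Xi_\varepsilon,$$
where $K^\pm$ are evaluated at the end of $\mathcal I$ and $\Xi_\varepsilon$ is bounded in $L^2$.

Choose $\varepsilon=\frac12\sqrt{D\ell/n}$, so that $D\ell/(4\varepsilon)=\varepsilon n$. The two bounds imply
$$A\le\varepsilon(V\wedge n)+\varepsilon D+\min(\varepsilon V,\Xi_\varepsilon^+).$$
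The last term tends to zero almost surely and is uniformly integrable. Taking expectations proves (7).

If $\mathbb E\sqrt V<\infty$, the left side of (7) vanishes by dominated convergence, since $(V\wedge n)/\sqrt n\le\sqrt V$. Applying this to each coordinate and using Proposition 4.1 proves the last assertion. *Q.E.D.*

### 4.3 Least Favorable Premia with Finitely Many Switches

Suppose that $\theta^*$ is not an extreme point of the convex hull of $\mathcal C$. Then a representation (5) exists, whether or not $\theta^*\in\mathcal C$. Put $\Delta=\max_i|a_i|$.

**Lemma 4.1** *On an interval of length $\ell\le T$, there is a switching rule with values in $\{c_1,\dots,c_R\}$ that has the following properties when its seed is uniform and independent of $W$.*

*(i) $X$ is a Brownian motion in its own filtration.*

*(ii) The number $N$ of switches satisfies $\mathbb E[N\wedge n]\le c\sqrt n$ for all $n$.*

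*(iii) In the two-point case, with $D=\alpha+\beta$,*
$$\limsup_{n\to\infty}\frac{\mathbb E[N\wedge n]}{\sqrt n}\le\frac{2\alpha\beta\sqrt\ell}{D}\,e^{3D^2\ell/2}.$$

*(iv) If $W$ and $W'$ are conditionally independent copies given $X$, then $\mathbb P(W=W')\le e^{\Delta^2\ell}\sum_i\lambda_i^2$.*

*Proof:* Take the interval to be $[0,\ell]$, and work first under $P^*$.

*Step 1: the buckets.* Arrange $R$ buckets in a ring, with indices taken modulo $R$. Bucket $i$ has capacity $\lambda_i$ and overflows into bucket $i+1$. The contents satisfy
$$dp_i=p_i\,a_i\cdot dX+dA_{i-1}-dA_i,\qquad0\le p_i\le\lambda_i.\tag{8}$$
Each $A_i$ is continuous and nondecreasing, and increases only when $p_i=\lambda_i$. For the seed $u$, fill the buckets in order with a total amount $u$:
$$p_i^u(0)=\min\big(\lambda_i,(u-\lambda_1-\dots-\lambda_{i-1})^+\big).$$

Equation (8) has the pathwise form $d(p_i/L_i)=(dA_{i-1}-dA_i)/L_i$. Given $p_i(\tau)$ and the inflow $dA_{i-1}$, Skorokhod's lemma determines the outflow:
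$$\int_\tau^t\frac{dA_i}{L_i}=\sup_{\tau\le s\le t}\Big(\frac{p_i(\tau)}{L_i(\tau)}+\int_\tau^s\frac{dA_{i-1}}{L_i}-\frac{\lambda_i}{L_i(s)}\Big)^+.$$
This formula shows that increasing $p_i(\tau)$ and the measure $dA_{i-1}$ increases $p_i$. Restarting it at later times shows that the measure $dA_i$ increases too.

As long as some bucket $j$ is not full, $dA_j=0$, and we can solve for the buckets $j+1,j+2,\dots,j$ in turn. This gives local existence and uniqueness. It also gives the comparison $p^u\le p^{u'}$ for $u<u'$: use a bucket that is not full in the larger system.

*Step 2: global existence.* Let $\varrho=1-\sum_ip_i$ be the free capacity. By (5) and (8),
$$d\varrho=\sum_i(\lambda_i-p_i)\,a_i\cdot dX=\varrho\,\psi\cdot dX,\qquad\varrho(0)=1-u,\tag{9}$$
where $\psi$ is a convex combination of the $a_i$.

Divide time into stages. At the start $\tau_n$ of a stage, choose a bucket $j$ with the most free capacity. The stage ends when that bucket is full. Put $Z_i=\int p_ia_i\cdot dX$, and let $\omega_{i,n}$ be the supremum of $|Z_i-Z_i(\tau_n)|$ over the stage.

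During a stage, the outflow of bucket $i$ is at most its inflow plus $\omega_{i,n}$. Adding these bounds from $j+1$ around the ring, we see that a completed stage satisfies
$$\sum_i\omega_{i,n}\ge\varrho(\tau_n)/R.\tag{10}$$
If the stages accumulated, each $Z_i$ would have a limit at the accumulation time, and by (9) $\varrho$ would have a positive limit. This contradicts (10). So there are a.s. finitely many stages.

*Step 3: the rule.* Place a marker $I^u$ in the first bucket that is not full. Whenever its bucket becomes full, move it to the next bucket in the ring that is not full. Set $\vartheta=c_{I^u}$. The marker cannot pass bucket $j$ during a stage, so it moves at most $R$ times per stage.

On the null set where the stages accumulate, set $\vartheta=c_1$ from the accumulation time on. The equation for $X$ can still be solved stage by stage. By Girsanov's theorem, its solution avoids this set.

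*Step 4: the marker follows an extra drop.* Fix $u$, and put $\delta^\varepsilon=p^{u+\varepsilon}-p^u\ge0$. Summing (8) gives
$$\sum_i\delta_i^\varepsilon=\varepsilon\,\mathcal E\Big(\int\varphi^\varepsilon\cdot dX\Big),\qquad\varphi^\varepsilon=\frac{\sum_i\delta^\varepsilon_ia_i}{\sum_i\delta_i^\varepsilon}.\tag{11}$$
Since $|\varphi^\varepsilon|\le\Delta$ and $\delta^\varepsilon$ is monotone in $\varepsilon$, we have $\sup_t|\delta^\varepsilon(t)|\to0$ a.s. along any sequence $\varepsilon\downarrow0$.

We claim that, for each $t$, the vector $\delta^\varepsilon(t)$ is supported on $I^u(t)$ once $\varepsilon$ is small enough. This holds at $t=0$. We follow the finitely many moves of the marker.

Consider a compact interval on which the marker stays in bucket $i$, and suppose the claim holds at its start. For small $\varepsilon$, bucket $i$ is not full on this interval in either system. The other buckets then have identical data in the two systems, so the claim persists.

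Next, suppose the marker moves from $i$ to $j$ at time $\sigma$. Choose $t_1<\sigma$ so that, on $[t_1,\sigma)$, the marker is in $i$, and bucket $j$ is not full on $[t_1,\sigma]$. For small $\varepsilon$, bucket $j$ is not full there in the larger system either. Solving from $j+1$ onwards shows that the buckets strictly after $j$ and before $i$ agree in the two systems. At time $\sigma$, the buckets $i,\dots,j-1$ are full in the smaller system, hence in both. Thus $\delta^\varepsilon(\sigma)$ is supported on $j$, and the claim is proved.

It follows that $\varphi^\varepsilon\to a_{I^u}$ boundedly. By (11), $\varepsilon^{-1}\sum_i\delta_i^\varepsilon(\ell)\to L^u$ in $L^1(P^*)$.

For an event $F$, put $f(u)=E^*[\mathbf 1_F\sum_ip_i^u(\ell)]$. By (11), $f$ is Lipschitz, with right derivative $E^*[\mathbf 1_FL^u]$. Also $f(0)=0$, and $f(1-)=P^*(F)$ by (9). Integrating the derivative gives
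$$\int_0^1L^u\,du=1\quad\text{a.s.}$$
This proves (i).

*Step 5: counting switches.* Let $E^u$ denote expectation with the seed fixed at $u$. Then $X$ has a drift bounded by $\Delta$, so (9) gives $E^u\sup_t\varrho^{-2}\le c(1-u)^{-2}$. Doob's inequality gives
$$E^u[\omega_{i,n}^2\mid\mathcal F_{\tau_n}]\le c\,E^u[\tau_{n+1}-\tau_n\mid\mathcal F_{\tau_n}].$$
By (10), the expected number of completed stages is at most
$$R^3\sum_{i,n}E^u\big[\omega_{i,n}^2/\varrho(\tau_n)^2\big]\le c'\ell\,E^u\sup_t\varrho^{-2}.$$
Hence $E^uN\le C(1-u)^{-2}$ for a constant $C$, and
$$\mathbb E[N\wedge n]\le\int_0^1\min(n,Cy^{-2})\,dy\le2\sqrt{Cn}.\tag{12}$$
This proves (ii).

For (iii), let $j$ be the bucket without the marker, and put $y=(\lambda_j-p_j)/\varrho$. At each switch, $y$ jumps from $1$ to $0$. Between switches, bucket $j$ has no inflow, and
$$dy=-\Big(\frac{p_ja_j}\varrho+y\psi\Big)\cdot dX+\Big(y|\psi|^2+\frac{p_ja_j\cdot\psi}\varrho\Big)dt+\frac{dA_j}\varrho.$$
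The last term acts only when $y=0$, and $|p_ja_j|\le\alpha\beta/D$. Itô's formula for $y^2$ therefore yields
$$E^uN\le\Big(\frac{\alpha\beta}D\Big)^2\int_0^\ell E^u\varrho^{-2}\,dt+\frac c{1-u}.$$
By (9),
$$\varrho^{-2}=(1-u)^{-2}\,\mathcal E\Big(-2\int\psi\cdot dW\Big)\exp\int\big(3|\psi|^2-2\psi\cdot\varphi\big)dt.$$
The last integrand is at most $3D^2$, so $E^u\varrho^{-2}\le(1-u)^{-2}e^{3D^2\ell}$. Integrate over $u$ as in (12). The term $c/(1-u)$ contributes only $O(\log n)$, and (iii) follows.

*Step 6: proof of (iv).* If $W=W'$, the two drifts agree, so the two markers start in the same bucket. The conditional probability of starting in bucket $i$ is the integral of $L^u$ over an interval of seeds of length $\lambda_i$. Its $L^2(P^*)$ norm is at most $\lambda_ie^{\Delta^2\ell/2}$. Summing the squares proves (iv). *Q.E.D.*

It remains to extract the seed from $W$ itself. We pass it along a sequence of times decreasing to zero, in the spirit of Tsirelson [13] and of Prokaj and Schachermayer [10]. The approximation argument is of the type used in Vershik's standardness criterion; see [2].

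**Lemma 4.2** *Fix an interval, an integer $M$ and $\delta>0$. There is a concatenation of finitely many independent copies of the rule in Lemma 4.1, driven by one uniform seed $U$, with the following property. For some measurable maps $\Psi$ and $g$, the variable $U^+=\Psi(U,W)$ is uniform and independent of $X$, and*
$$\mathbb P\big(\lfloor MU^+\rfloor\ne g(W)\big)\le\delta.$$
*Here $X$ and $W$ denote increments over the interval.*

*Proof:* Use $J$ subintervals of equal length $\ell/J$. By Lemma 4.1(iv),
$$\mathbb P(W=W')\le e^{\Delta^2\ell}\Big(\sum_i\lambda_i^2\Big)^J.$$
Given $\chi>0$, take $J$ so large that this is below $\chi$. Then take a finite Borel partition of path space such that $W$ and $W'$ lie in the same cell with probability below $\chi$.

Color the cells independently and uniformly with $0,\dots,M-1$. Averaging over the colorings shows that one coloring $g$ satisfies
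$$\mathbb E\sum_{b=0}^{M-1}\big(\mathbb P(g(W)=b\mid X)-1/M\big)^2\le\chi.$$
The conditional law of $g(W)$ is thus at expected total variation distance at most $\sqrt{M\chi}$ from the uniform law. Choose $\chi=\delta^2/M$.

Reserve two further independent uniform variables $U'$ and $U''$ in the seed. Use $U'$ for a maximal coupling, conditionally on $X$. This gives a color $b$ that is exactly uniform given $X$ and differs from $g(W)$ with probability at most $\delta$. Put $U^+=(b+U'')/M$. *Q.E.D.*

The following theorem shows that Theorem 4.1 is sharp.

**Theorem 4.2** *Let Assumption 2.1 hold, and suppose that $\theta^*$ is not an extreme point of the convex hull of $\mathcal C$. For a premium $\theta$, let $N_s$ be its number of switches on $[s,T]$.*

*(i) There is a finite-valued $\theta\in\Theta$, least favorable in both models, such that for every $s\in(0,T)$,*
$$\mathbb P(N_s>n)=O(n^{-1/2})\qquad\text{and}\qquad\mathbb E\sqrt{N_s}=\infty.$$

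*(ii) In the two-point case, fix $s\in(0,T)$ and put $\ell=T-s$. Every least favorable premium satisfies*
$$\liminf_{n\to\infty}\frac{\mathbb E[N_s\wedge n]}{\sqrt n}\ge\frac{2\alpha\beta\sqrt\ell}{\alpha+\beta}.$$
*For a suitable one, the corresponding upper limit is at most $e^{3(\alpha+\beta)^2\ell/2}$ times this bound.*

*Proof:* Choose $T=t_0>t_1>\cdots\downarrow0$; for (ii), take $t_1=s$. Block $j$ is $[t_j,t_{j-1}]$. It has a seed $U_j$ and increments $W^j$ and $X^j$.

On block $1$, use a single copy of the rule in Lemma 4.1. On each block $j\ge2$, use Lemma 4.2 and set $U_{j-1}=\Psi_j(U_j,W^j)$. The parameters are chosen inductively.

Suppose blocks $1,\dots,j$ have been designed. Each $U_i$ with $i\le j$ is a fixed function of the independent variables $U_j,W^j,\dots,W^{i+1}$. By martingale convergence, there is a power $M$ of $2$ such that each of these $U_i$ is within $2^{-j}$, in $L^1$, of a $[0,1]$-valued function of
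$$\big(\lfloor MU_j\rfloor,W^j,\dots,W^{i+1}\big).$$
Design block $j+1$ with this $M$ and with $\delta=2^{-j}$.

The resulting laws are consistent, because each $U_{j-1}$ is again uniform. Kolmogorov's theorem gives a joint realization of all $(U_j,W^j)$. In it the $W^j$ are independent, and $U_j$ is independent of $(W^j,\dots,W^1)$. The $W^j$ concatenate to a Brownian motion $W$.

For every $j\ge i$, the variable $U_i$ is within $2^{1-j}$, in $L^1$, of a function of $(W^{j+1},\dots,W^{i+1})$. Hence $U_i$ is determined by $W$ on $[0,t_i]$. The concatenated premium therefore belongs to $\Theta$.

Each $X^j$ is a Brownian path. Moreover, $X^{j+1}$ is independent of $(U_j,W^j,\dots,W^1)$, which determines $X^j,\dots,X^1$. So $X$ is a Brownian motion, and $\theta$ is least favorable by Proposition 4.1.

An interval $[s,T]$ with $s>0$ meets only finitely many copies of the rule. Lemma 4.1(ii) therefore gives $\mathbb E[N_s\wedge n]=O(\sqrt n)$, and hence the tail bound. Since $\varphi$ never vanishes and its variation is at most $2\Delta N_s$, Theorem 4.1 gives $\mathbb E\sqrt{N_s}=\infty$. This proves (i).

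In the two-point case, $V=(\alpha+\beta)N_s$ and
$$(e\cdot\varphi)^2=\alpha\beta+(\beta-\alpha)\,e\cdot\varphi.$$
For a least favorable premium, $\mathbb E\int_s^T\varphi\,dt=0$, so $\mathbb E\int_s^T(e\cdot\varphi)^2dt=\alpha\beta\ell$. The lower bound in (ii) now follows from (7). The upper bound is Lemma 4.1(iii), applied on block $1$. *Q.E.D.*

**Remark 4.1** Letting $\ell\downarrow0$ in (ii) shows that the constant $2$ in (7) cannot be increased.

**Remark 4.2** If $\theta^*\notin\mathcal C$, the restriction $s>0$ is necessary. Suppose a least favorable premium were constant near zero with positive probability. By Blumenthal's zero–one law, it would be so almost surely, with a deterministic value $c\in\mathcal C$. Since $\mathbb E\theta(t)=\theta^*$ for almost every $t$, we would have $c=\theta^*$, a contradiction.

## 5 Concluding Remarks

We have measured how much the Jin–Zhou guarantee depends on the premium being free to switch. When the minimal premium is not itself possible, a limit of $n$ switches improves the squared Sharpe ratio by the order $n^{-2}$, and by no more. To remove the improvement entirely, the premium needs only finitely many switches away from time zero, but their number cannot have a moment of order $1/2$.

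Our results assume constant market coefficients and a compact ambiguity set that does not vary with time. We have identified the constant in Theorem 3.1 only for two-point sets. On a fixed interval, the best constant in Theorem 4.2(ii) is determined only up to the stated exponential factor.
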